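# How Much Robustness and Generalization Does the Mixup Loss Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of the robustness of Mixup-trained networks rest on Taylor expansions that reach only small perturbations, and generalization bounds for Mixup cover restricted model classes. We prove guarantees for the exact Mixup loss and arbitrary models. They concern a simple readout: mix a small amount of the test input into a labeled example, evaluate the model, and undo the mixing on the output. For robustness, we bound the error of this readout under worst-case attacks by a multiple of the Mixup loss, with no dependence on dimension or architecture. On clustered data where standard training is known to be non-robust, every approximate Mixup minimizer in a class of two-layer ReLU networks attains the optimal radius up to logarithms. Both Mixup and the readout are needed for this guarantee. For generalization, we consider normalized inputs perturbed by arbitrarily small noise. Every sufficiently accurate minimizer of the training loss, with no limit on capacity, then estimates Hölder class probabilities at the minimax rate up to logarithms, even under attack.

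## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples and of their labels. Zhang, Deng, Kawaguchi, Ghorbani and Zou (2021) asked why this improves robustness and generalization, and answered for a quadratic approximation of the loss. We ask what follows from a small value of the loss itself.

*Adversarial robustness.* Zhang et al. (2021) showed that a second-order expansion of the Mixup loss dominates a second-order expansion of an adversarial loss. This addresses small, single-step attacks. They left larger attacks open, and asked whether Mixup combined with adversarial training could resist them. Experiments are discouraging for Mixup alone: a Mixup-trained CIFAR-10 network with 93.8% clean accuracy keeps about 3% under an iterative attack (Pang et al., 2020). We show that a model with small Mixup loss can indeed be fragile. Nevertheless it contains a robust classifier, which a few forward passes extract.

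*Generalization.* The bounds of Zhang et al. (2021) control Rademacher complexities for generalized linear models and for two-layer networks mixed at the hidden layer. A large network is constrained only along the segments between training points. Moreover, mixed points can collide with real ones, so even a Mixup-optimal classifier can be wrong (Guo et al., 2019; Chidambaram et al., 2022). We show that neither fact prevents nearly optimal learning.

**Our contributions.** Our results come from one observation. Next to each example $x'$, the mixed points $\lambda x+(1-\lambda)x'$ form a copy of the entire learning problem, shrunk by the factor $\lambda$. With cross-entropy and $\mathrm{Beta}(\alpha,\alpha)$ mixing, failing on the copies of scale $\lambda$ costs at least a constant times $\lambda^{1+\alpha}$. A model with smaller loss must solve them, and in such a copy an attack is shrunk by $\lambda$ too. This leads to three results.

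1. Stability at any small scale $\sigma$ is magnified. The readout has adversarial error at radius $\varepsilon$ at most $C(\varepsilon/\sigma)^{1+\alpha}$ times the Mixup loss. The stability may come from noise in the data, from a Lipschitz bound, or from adversarial training at radius $\sigma$ (Theorem 3.1).
2. On $K$ orthonormal Gaussian clusters, plain Mixup on two-layer networks yields radius $1/\mathrm{polylog}(d)$, while the optimum is a constant (Theorem 3.2). Exponentially small standard loss guarantees only about $K^{-1/2}$, for any readout with equally many labeled examples (Theorem 3.3).
3. For every non-atomic input distribution on the sphere, the adversarial test loss of the readout is bounded by a bias, a variance and the optimization error. The bound holds simultaneously for all measurable models, for any fixed $\alpha$, and with noisy labels (Theorem 3.4).

**Outline of the paper.** Section 2 defines the loss and the readout. Section 3 states the magnification effect and its consequences for robustness and generalization. Section 4 discusses limitations. The Appendix contains the proofs.

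### 1.1 Related work

Taylor expansions of the Mixup loss were developed by Zhang et al. (2021) and Carratino et al. (2022). They were extended to Mixup with noise by Lim et al. (2022) and to Mixup with adversarial training by Lamb et al. (2019). Analyses of the exact loss treat Mixup-optimal classifiers (Chidambaram et al., 2022), linear models on Gaussian classes (Oh and Yun, 2023), and feature learning by particular networks on particular distributions (Chidambaram et al., 2023; Zou et al., 2023).

The closest work is Mixup Inference (Pang et al., 2020). The ideas of mixing at test time for robustness, and of thereby shrinking the attack, are theirs. Their analysis assumes an ideally linear model and a condition on the attack that is checked experimentally. An adaptive attack later defeated their defense (Tramèr et al., 2020). Our readout gives the test input a small weight and subtracts the partner's label, and we quantify the loss at which it resists every attack. Carratino et al. (2022) propose a related test-time rescaling about the data mean.

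We also use the change of measure behind randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019), the partition argument of Xu and Mannor (2012), and the standard Bayesian device of comparing a latent variable with a posterior sample. Randomized smoothing, including its Mixup-based variant (Jeong et al., 2021), trains with noise comparable to the certified radius. Here the noise can be arbitrarily smaller than the radius, which is chosen after training.

## 2 Preliminaries

**Notations.** Examples $(X,Y)\sim P$ have $X\in\mathbb R^d$ and a one-hot label $Y$ among $m$ classes. A *model* is any measurable map $f$ from $\mathbb R^d$ to probability vectors. We write $P_n$ for the empirical distribution of an i.i.d. sample $(x_i,y_i)_{i\le n}$, and $G$ for an independent standard Gaussian vector. Norms are Euclidean unless stated otherwise. The constants $C,c>0$ depend only on $\alpha$ and may change between occurrences.

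**Mixup.** Fix $\alpha>0$. For independent $(X,Y),(X',Y')\sim P$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, put
$$Z=\lambda X+(1-\lambda)X',\qquad \tilde Y=\lambda Y+(1-\lambda)Y'.$$
By symmetry we may replace $\lambda$ by $\min(\lambda,1-\lambda)$, and we do so throughout. Its density on $(0,1/2]$ lies between $c\lambda^{\alpha-1}$ and $C\lambda^{\alpha-1}$.

The Mixup loss is the expected cross-entropy of $f(Z)$ against $\tilde Y$. Subtracting the mean entropy of $\tilde Y$, which does not depend on $f$, gives the smaller quantity
$$\mathcal E(f;P)=\mathbb E\,\mathrm{KL}\big(\tilde Y\,\|\,f(Z)\big).$$
Mixup training minimizes $\mathcal E(f;P_n)$.

**The readout.** Fix $t\in(0,1/4]$. Draw $\lambda$ conditioned to lie in $[t,2t]$ and a *partner* $(X',Y')\sim P$. The *vote* at $x$ is
$$V(x)=\mathrm{clip}\left(\frac{f(\lambda x+(1-\lambda)X')-(1-\lambda)Y'}{\lambda}\right),\tag{1}$$
where clip truncates each coordinate to $[0,1]$. A vote costs one forward pass. The classifier $h_M$ returns the class with the largest average over $M$ independent votes. The deterministic classifier $h_\infty$ uses $\mathbb EV(x)$ instead.

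The adversarial error of a classifier $h$ is
$$R_\varepsilon(h)=\mathbb E\sup_{\|\delta\|\le\varepsilon}\Pr\big(h(X+\delta)\ne Y\mid X,Y\big).$$
The adversary thus knows everything except the random draws made at test time. For $h_\infty$ this is the usual white-box adversarial error.

## 3 Main Results

### 3.1 The magnification effect of Mixup

**Lemma 3.1.** *For every $P$, every model $f$ and every $t\le1/4$,*
$$\mathbb E\|V(X)-Y\|_\infty^2\le C\,t^{-(1+\alpha)}\,\mathcal E(f;P).$$

The factor $t^\alpha$ is the probability that training visits scale $t$. The remaining factor is $t$ rather than $t^2$ because cross-entropy is sensitive to small probabilities. A second-order expansion about $X'$ cannot capture this effect, since it replaces the dependence on $X$ by a quadratic.

### 3.2 Mixup and Adversarial Robustness

**Theorem 3.1.** *Fix any norm on $\mathbb R^d$. Let $0<\sigma\le\varepsilon$ and $t=\sigma/(4\varepsilon)$. Suppose that one of the following holds.*

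*(i) The laws of $(X+v,Y)$ and $(X,Y)$ are within total variation distance $2/5$ whenever $\|v\|\le\sigma$.*

*(ii) The model $f$ is the softmax of logits that are each $1/(6\sigma)$-Lipschitz.*

*Then, for $1\le M\le\infty$,*
$$R_\varepsilon(h_M)\le C\Big(\frac\varepsilon\sigma\Big)^{1+\alpha}\mathcal E(f;P)+e^{-M/200}.\tag{2}$$
*Without either assumption, (2) holds with $\mathcal E(f;P)$ replaced by the adversarial Mixup loss $\mathbb E\sup_{\|v\|\le\sigma}\mathrm{KL}(\tilde Y\|f(Z+v))$.*

Condition (i) asks nothing of the model. It holds in the Euclidean norm whenever the input contains independent additive noise $\sigma G$, natural or injected. Condition (ii) asks nothing of the data, so it also applies to $P_n$. The last statement addresses the question of Zhang et al. (2021): with Mixup, the adversarial loss at a small radius controls the readout's error at every larger radius.

**Remark 3.1.** A large Lipschitz constant costs little. Suppose that each coordinate of $\tilde Y$ is a $(1/\Delta)$-Lipschitz function of $Z$. For any $\tau\le1/2$, Appendix A.2 constructs $L$-Lipschitz logits with
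$$L=\frac{C\log(m/\tau)}{\tau\Delta},\qquad \mathcal E\le C\tau^{1+\alpha}\log(m/\tau).$$
For every model with $L$-Lipschitz logits that does as well, the first term of (2) is at most $C(\varepsilon/\Delta)^{1+\alpha}\log^{2+\alpha}(m/\tau)$. The certified radius therefore decays only polylogarithmically as $L$ grows.

**Two-layer ReLU networks.** Let $K<d$ be even, let $\mu_1,\dots,\mu_K$ be orthonormal, and let the signs $s_1,\dots,s_K\in\{\pm1\}$ sum to zero. Draw $k$ uniformly, and give the input
$$X=\mu_k+d^{-1/2}G\tag{3}$$
the class $s_k$. Up to scaling, this is the orthogonal case of the model of Frei et al. (2023). For $K$ up to about $\sqrt d/\log d$, they showed that gradient flow on the standard loss finds two-layer networks that generalize but are not robust. The networks average the cluster means, and attacks of size $O(K^{-1/2})$ succeed (see also Li et al., 2025).

Let $\mathcal F$ consist of the networks $F(z)=\sum_ja_j(\langle w_j,z\rangle+b_j)_+$, of any width, with $\sum_j|a_j|(\|w_j\|+|b_j|)\le12d^2$. We regard $F$ as a model through the logistic link. Put $\tau=\sqrt{8\log d/d}$. In the next two theorems $\alpha\le1$ and $d$ is large enough that $\tau\le1/16$.

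**Theorem 3.2.** *Let $P$ be given by (3) and let $n\ge d^6$. Let $\hat F\in\mathcal F$ be any network chosen from the sample so that*
$$\mathcal E(\hat F;P_n)\le2\inf_{F\in\mathcal F}\mathcal E(F;P_n)+1/d .$$
*Then $\mathbb E\,\mathcal E(\hat F;P)\le C\tau^{1+\alpha}\log d$. For every $\varepsilon\ge d^{-1/2}$, the readout of $\hat F$ with $t=1/(4\varepsilon\sqrt d)$ satisfies*
$$\mathbb E\,R_\varepsilon(h_M)\le C\big(\varepsilon\sqrt{\log d}\big)^{1+\alpha}\log d+e^{-M/200}.$$

The training here is plain Mixup, with no added noise and no adversarial examples. The adversarial error tends to zero at radius $(\log d)^{-2}$ with $M=O(\log d)$ votes, whatever the number of clusters. We have not optimized the sample size.

**Remark 3.2.** Every classifier has adversarial error at least $1/2$ at radius $1/\sqrt2$, because clusters of opposite sign can be moved in pairs to their midpoints. So the radius in Theorem 3.2 is optimal up to logarithms. It also follows that for $\alpha\le1$ the exponent in (2) cannot be lowered by any readout. A smaller exponent would give vanishing error at radius $1/\sqrt2$.

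The next theorem shows that the guarantee fails if either ingredient is removed.

**Theorem 3.3.** *Let $P$ be given by (3).*

*(a) Without Mixup. Let $w=K^{-1}\sum_ks_k\mu_k$. The network $F(z)=d\langle w,z\rangle$ lies in $\mathcal F$ and has standard population cross-entropy at most $e^{-d/(2K)}$. Let $h$ be any rule that classifies its input using only $w$ and $M\ge1$ fresh labeled examples. On average over a uniformly random orthonormal frame $(\mu_k)$, for all $\varepsilon\le1$,*
$$R_\varepsilon(h)\ge\frac12-\frac6\varepsilon\sqrt{\frac MK}.$$

*(b) Without the readout. Some $F\in\mathcal F$ has $\mathcal E(F;P)\le C\tau^{1+\alpha}\log d$ and $R_{3\tau}(\operatorname{sign}F)\ge1-2d^{-3}$.*

Part (a) also shows that the robustness in Theorem 3.2 comes from the trained network. If $K=d^{1/3}$, say, then $O(\log d)$ partners cannot supply it, even alongside a nearly perfect standard classifier.

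### 3.3 Mixup and Generalization

We now allow arbitrary models and overlapping classes, and we no longer require $\mathcal E$ to be small.

Assume that $\|X\|=1$ and that the law of $X$ has no atoms. Any bounded data can be placed on a sphere with bounded distortion, by rescaling and appending one coordinate. Let $\eta(x)=\mathbb E[Y\mid X=x]$. The bound involves three quantities.

- $\omega:[0,\infty]\to[0,1]$ is a nondecreasing function with $\omega(r)\ge\min(r,1)$ and $\|\eta(x)-\eta(x')\|_\infty\le\omega(\|x-x'\|)$ on the support of $X$.
- $N(\varepsilon)$ is the least number of cells of diameter at most $\varepsilon$ that partition the support.
- $\gamma\in(0,1]$ satisfies $\Pr(\|X-X'\|<\gamma)\le n^{-3}$.

Training uses Mixup on slightly perturbed examples. Let $P_{n,\sigma}$ be the law of $(x_I+\sigma G,y_I)$ with $I$ uniform on $\{1,\dots,n\}$, and define the optimization error
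$$\mathrm{opt}(f)=\mathcal E(f;P_{n,\sigma})-\inf_{f'}\mathcal E(f';P_{n,\sigma}),$$
where $f'$ ranges over all models. Partners are now drawn from $P_{n,\sigma}$, so no fresh data are needed. The test input receives the same noise. We measure the adversarial loss of a *single* vote,
$$\Lambda_f(x)=\sup_{\|\delta\|\le\varepsilon}\mathbb E\big\|V(x+\delta+\sigma G)-\eta(x)\big\|_\infty ,$$
where the expectation is over test-time randomness only. This also bounds the error of the mean vote.

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$, $0<\sigma\le\varepsilon\gamma^2/4$ and $t=\sigma/(4\varepsilon)$. Put*
$$\kappa^2=20\log n+4(1+\alpha)\log\frac1\sigma,\qquad b(x)=3\,\mathbb E_{X'\sim P}\ \omega\!\left(\frac{256\,\varepsilon\kappa}{\|x-X'\|^2}\right).$$
*There is a function $\Xi\ge0$ of the sample, with $\mathbb E\,\Xi\le CN(\varepsilon)/n$, such that simultaneously for all models $f$,*
$$\mathbb E_{X\sim P}\big(\Lambda_f(X)-b(X)\big)_+^2\le\Xi+C\Big(\frac\varepsilon\sigma\Big)^{1+\alpha}\mathrm{opt}(f).$$

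No term involves the size, norm or smoothness of $f$, the ambient dimension, or the number of classes. The noise is much smaller than the distance between any two training points, so it does not by itself average their labels. Mixup does the averaging, because training points overlap in the shrunken copies.

**Corollary 3.1.** *Let $\hat f$ be any model chosen from the sample.*

*(a) Smooth class probabilities. Let $A\ge1$, $k\ge2$ and $\beta\in(0,1]$. Suppose that $N(r)\le Ar^{-k}$ for $r\le1$, that balls of radius $r$ have mass at most $Ar^k$, and that $\|\eta(x)-\eta(x')\|_\infty\le A\|x-x'\|^\beta$. Take $\varepsilon=n^{-1/(2\beta+k)}$ and $\sigma=\varepsilon(An^3)^{-2/k}/4$. If $\mathrm{opt}(\hat f)\le n^{-1-6(1+\alpha)/k}$, then*
$$\mathbb E\,\Lambda_{\hat f}(X)^2=O\big(n^{-2\beta/(2\beta+k)}\log^3n\big),$$
*with a constant depending only on $A,k,\alpha,\beta$.*

*(b) Separated classes with label noise. Suppose that $\eta(x)=\eta(x')$ whenever $\|x-x'\|<\Delta$, where $\Delta\le1$. Suppose also that the top coordinate of $\eta(x)$ exceeds the others by at least $g>0$, and that balls of radius $\rho$ have mass at most $g/24$. In the setting of Theorem 3.4, let $\varepsilon\le c\rho^2\min(\Delta,g)/\kappa$. Then the mean vote selects the Bayes class of $X$ on the whole ball of radius $\varepsilon$ about $X$, except with probability at most*
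$$\frac C{g^2}\left(\frac{N(\varepsilon)}n+\Big(\frac\varepsilon\sigma\Big)^{1+\alpha}\mathbb E\,\mathrm{opt}(\hat f)\right).$$

The rate $n^{-2\beta/(2\beta+k)}$ is minimax optimal for $\beta$-Hölder class probabilities in dimension $k$, even without an adversary (Stone, 1982; Yang, 1999). Sufficiently wide networks can meet any positive tolerance on $\mathrm{opt}$, by universal approximation (Hornik, 1991).

## 4 Conclusion and Future Work

The Mixup loss forces a model to solve shrunken copies of its task. Querying those copies gives worst-case robustness at a nearly optimal radius, and generalization without capacity control.

The results have three limitations. They concern the readout, and Theorem 3.3(b) shows that the same loss bound does not protect the ordinary forward pass. They assume that optimization succeeds, and we do not prove that gradient descent reaches the required loss efficiently. Finally, we have not tested whether networks trained in practice reach a loss at which (2) is informative. The most direct open problem is to prove an efficient optimization guarantee for the model (3).

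# Appendix

## A Technical Proofs

We use two standard facts about the densities $\varphi_u,\varphi_v$ of $N(u,s^2I)$ and $N(v,s^2I)$:
$$\mathrm{TV}(\varphi_u,\varphi_v)\le\frac{\|u-v\|}{s\sqrt{2\pi}},\qquad \int\frac{\varphi_u^2}{\varphi_v}=\exp\frac{\|u-v\|^2}{s^2}.\tag{4}$$

### A.1 Proof of Lemma 3.1

We first show that if $p,q$ are probability vectors and $q_j\ge1-3\lambda$ for some $j$, then
$$\min\{1,\|p-q\|_\infty/\lambda\}^2\le14\,\mathrm{KL}(q\|p)/\lambda.\tag{5}$$
Let $a=\sum_{i\ne j}|p_i-q_i|$, so that $a\ge\|p-q\|_\infty$. By Cauchy–Schwarz and the bound $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(q\|p)$,
$$a^2\le\mathrm{KL}(q\|p)\cdot2\sum_{i\ne j}(p_i+q_i)\le\mathrm{KL}(q\|p)\,(2a+12\lambda).$$
The ratio $a^2/(2a+12\lambda)$ increases with $a$. Hence $\mathrm{KL}(q\|p)\ge\min(a,\lambda)^2/(14\lambda)$, which gives (5).

With the random draws in (1), define
$$r(x,y)=\min\Big\{1,\ \lambda^{-1}\big\|f(\lambda x+(1-\lambda)X')-\lambda y-(1-\lambda)Y'\big\|_\infty\Big\}.$$
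Then $\|V(x)-y\|_\infty\le r(x,y)$. Apply (5) with $q=\tilde Y$ and $j$ the class of $Y'$. Since KL is nonnegative and $\Pr(\lambda\in[t,2t])\ge ct^\alpha$,
$$\mathbb E\,r(X,Y)^2\le Ct^{-(1+\alpha)}\mathcal E(f;P).\tag{6}$$
This proves the lemma. ∎

### A.2 Proofs related to adversarial robustness

#### A.2.1 Proof of Theorem 3.1

Let $\bar r(x,y)=\mathbb E\,r(x,y)$. We claim that
$$\bar r(x+\delta,y)\le\bar r(x,y)+2/5\qquad\text{whenever }\|\delta\|\le\varepsilon.\tag{7}$$

Under (i), condition on $\lambda$. Replacing $x$ by $x+\delta$ has the same effect as replacing $X'$ by $X'+v$, where $v=\lambda\delta/(1-\lambda)$. We have $\|v\|\le4t\varepsilon=\sigma$, and $r$ takes values in $[0,1]$. This gives (7).

Under (ii), the query point moves by at most $2t\varepsilon=\sigma/2$. Each logit moves by at most $1/12$, so each probability changes by a factor between $e^{-1/6}$ and $e^{1/6}$. If $r(x,y)<1$, the classes other than that of $Y'$ have total predicted probability at most $2\lambda$. The prediction then moves by at most $2\lambda(e^{1/6}-1)<2\lambda/5$ in sup norm. If $r(x,y)=1$, then $r$ cannot increase. So (7) holds again.

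Suppose that $\bar r(X,Y)\le1/20$. By (7), $\bar r(X+\delta,Y)\le9/20$ for every admissible $\delta$. By Hoeffding's inequality, the average of $M$ independent copies of $r(X+\delta,Y)$ is below $1/2$ except with probability $e^{-M/200}$. In that case the average vote is at sup distance less than $1/2$ from $Y$, and $h_M$ is correct. By (6),
$$\Pr\big(\bar r(X,Y)>1/20\big)\le400\,\mathbb E\,r(X,Y)^2\le Ct^{-(1+\alpha)}\mathcal E(f;P).$$
This proves (2).

For the last statement, (5) and $\|\lambda\delta\|\le\sigma$ give
$$\sup_{\|\delta\|\le\varepsilon}r(X+\delta,Y)^2\le\frac{14}t\sup_{\|v\|\le\sigma}\mathrm{KL}(\tilde Y\|f(Z+v)).$$
Repeat the preceding paragraph with $\sup_\delta\bar r(X+\delta,Y)$ in place of $\bar r(X,Y)$. Inequality (7) is then not needed. ∎

#### A.2.2 Proof of Remark 3.1

Write $\tilde Y=\phi(Z)$, with each $\phi_i$ extended to a $(1/\Delta)$-Lipschitz function on $\mathbb R^d$. Let $\psi(u)=\log u$ for $u\ge\tau$, let $\psi(u)=\log(\tau^{1+\alpha}/m)$ for $u\le0$, and interpolate linearly. The logits $\psi\circ\phi_i$ have the stated Lipschitz constant, and their loss is
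$$\sum_i\tilde Y_i\big(\log\tilde Y_i-\psi(\tilde Y_i)\big)+\log\sum_ie^{\psi(\tilde Y_i)}.$$
If $\lambda\ge\tau$, the first term vanishes and the second is at most $\tau^{1+\alpha}$. If $\lambda<\tau$, which has probability at most $C\tau^\alpha$, the terms are at most $\tau|\psi(0)|$ and $2\tau$. ∎

#### A.2.3 Proof of Theorem 3.2

We use repeatedly that the logistic loss is 1-Lipschitz in the logit, also for mixed labels.

*A network with small loss.* Let $\psi_0(u)=\log(1+d(u-\tau)_+)$. Define knots $u_j$ by $1+d(u_j-\tau)=(1+1/d)^j$ for $j\ge0$. Stop at the first knot that is at least $2$; it is at most $3$. Let $\psi$ interpolate $\psi_0$ linearly between the knots and be constant on either side of them. Then $|\psi-\psi_0|\le1/d$ on $(-\infty,2]$, and $0\le\psi\le\log(1+3d)$. By concavity of $\psi_0$ on $[\tau,\infty)$, the slope of $\psi$ has total variation at most $2d$. Hence
$$F^\circ(z)=\sum_ks_k\,\psi(\langle\mu_k,z\rangle)$$
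has weight norm at most $8Kd\le8d^2$ and lies in $\mathcal F$.

Write $Z=\lambda\mu_k+(1-\lambda)\mu_l+\xi$. Given $\lambda$, the vector $\xi$ is a centered isotropic Gaussian with coordinate variance at most $1/d$. Except with probability $2d^{-3}$, we have $|\langle\mu_i,\xi\rangle|\le\tau$ for all $i$. The loss never exceeds $Cd\log d$, so the exceptional event contributes at most $C/d$.

Outside that event only the terms $k$ and $l$ of $F^\circ$ can be nonzero, and replacing $\psi$ by $\psi_0$ changes the loss by at most $2/d$. After this replacement, if $s_k=s_l$, the logit has the correct sign and size at least $\log(d/4)$. The loss is then at most $4/d$.

If $s_k\ne s_l$, the predicted probability of class $s_k$ is $p=a/(a+a')$, where
$$a=1/d+(\langle\mu_k,Z\rangle-\tau)_+,\qquad a'=1/d+(\langle\mu_l,Z\rangle-\tau)_+.$$
Here $|a-\lambda|\le2\tau$ and $|a'-(1-\lambda)|\le2\tau$. It follows that $|p-\lambda|\le4\tau$ and $1/(2d)\le p\le3/4$. There are two cases.

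- If $\lambda\ge8\tau$, the divergence is at most $(p-\lambda)^2/(p(1-p))\le128\tau^2/\lambda$.
- If $\lambda<8\tau$, it is at most $\lambda\log(1/p)-\log(1-p)\le C\tau\log d$.

Integrating over $\lambda$ and using $\alpha\le1$,
$$\mathcal E(F^\circ;P)\le\frac Cd+C\tau^{1+\alpha}\log d+C\tau^2\int_{8\tau}^{1/2}\lambda^{\alpha-2}\,d\lambda\le C\tau^{1+\alpha}\log d.\tag{8}$$

*Uniform convergence.* Put $B=12d^2$. Every $F\in\mathcal F$ satisfies $|F(z)|\le B\max(1,\|z\|)$. So removing the diagonal pairs from $\mathcal E(F;P_n)$ changes it by at most $CB/n$ in expected supremum over $\mathcal F$.

What remains is a U-statistic. It is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, its expected uniform deviation is at most that for $\lfloor n/2\rfloor$ independent copies of $(Z,\tilde Y)$.

The class $\mathcal F$ lies in $B$ times the absolutely convex hull of the neurons with $\|w\|+|b|\le1$, and $\mathbb E\|Z\|^2\le2$. Symmetrization and Rademacher contraction, applied to the loss and then to the ReLU, give
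$$\mathbb E\sup_{F\in\mathcal F}|\mathcal E(F;P_n)-\mathcal E(F;P)|\le CB/\sqrt n\le C/d.$$
Therefore $\mathbb E\,\mathcal E(\hat F;P)\le2\mathcal E(F^\circ;P)+C/d$. Now use (8), and Theorem 3.1(i) with $\sigma=d^{-1/2}$, whose hypothesis holds by (4). ∎

#### A.2.4 Proof of Theorem 3.3

*(a)* The network is a difference of two ReLUs, with weight norm $2d/\sqrt K$. Its margin $s_kF(X)$ has law $N(d/K,d/K)$. Its cross-entropy is thus at most $\mathbb Ee^{-s_kF(X)}=e^{-d/(2K)}$.

We may assume that the claimed lower bound is positive, so $M\le K/144$ and $\varepsilon\ge12/\sqrt K$. Let $O$ be the matrix with columns $\mu_k$ and let $s=(s_k)$, so that $w=Os/K$. Attack a point of class $s_k$ with
$$\delta=O\Big(-\frac{s_ks}K+aG'\Big),\qquad a=\frac{\varepsilon}{4\sqrt K},\quad G'\sim N(0,I_K).$$
This attack does not depend on the $M$ examples. It has norm at most $\varepsilon$ unless $\|G'\|>2\sqrt K$, which has probability at most $e^{-K/2}$.

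Condition on the cluster indices of the $M$ examples. Choose a set $T$ that contains them and has exactly $M$ clusters of each sign. Let $s'$ be $s$ with its coordinates in $T$ set to zero, and let $K'=K-2M$. Then
$$\|s/K-s'/K'\|^2=1/K'-1/K\le4M/K^2.$$
By (4), replacing $s/K$ by $s'/K'$ in $\delta$ changes the error probability by at most $4\sqrt{M/K}/\varepsilon$. After this replacement the attacked point is
$$O(v_k+aG')+d^{-1/2}G,\qquad v_k=e_k-s_ks'/K'.$$

For $k\notin T$, the vectors $v_k$ have equal length and are orthogonal to $H=\mathrm{span}(s,\ e_l:l\in T)$. The vector $w$ and the $M$ examples depend on $O$ only through its restriction to $H$. Given $k,l\notin T$, choose an orthogonal map $U$ of $\mathbb R^K$ that fixes $H$ pointwise and sends $v_k$ to $v_l$. The pairs $(OU,U^{-1}G')$ and $(O,G')$ have the same law. Hence everything the rule sees has the same joint law for all $k\notin T$.

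Half of these clusters have each sign, so the rule errs with probability $1/2$ given $k\notin T$. The average adversarial error is therefore at least
$$\frac12-\frac MK-\frac4\varepsilon\sqrt{\frac MK}-e^{-K/2}\ \ge\ \frac12-\frac6\varepsilon\sqrt{\frac MK}.$$

*(b)* Let $v$ be a unit vector orthogonal to all $\mu_k$, and put
$$F(z)=F^\circ(z)+d\,(\langle v,z\rangle-\tau)_+-d\,(-\langle v,z\rangle-\tau)_+ .$$
This network lies in $\mathcal F$. The added terms change the loss by at most $2d\,e^{-d\tau^2/2}=2d^{-3}$, so (8) gives the loss bound.

With probability at least $1-2d^{-3}$, the noise in $X$ has size at most $\tau$ along $v$ and along every $\mu_i$. On this event the attack $\delta=-3\tau s_kv$ gives $s_kF(X+\delta)\le\log(1+3d)-d\tau<0$. ∎

### A.3 Proofs related to generalization

#### A.3.1 Proof of Theorem 3.4

The sphere enters through the following fact.

**Lemma A.1.** *If $x,x',x''$ are unit vectors and $x'\ne x''$, then the distance from $x$ to the line through $x'$ and $x''$ is at least $\|x-x'\|\,\|x-x''\|/2$.*

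*Proof.* We may assume that the points are distinct. They lie on a circle of radius $R\le1$. By the law of sines, the altitude from $x$ equals $\|x-x'\|\,\|x-x''\|/(2R)$. ∎

With probability at least $1-1/n$, the training inputs are pairwise at least $\gamma$ apart. On the complementary event set $\Xi=1$, which suffices because $\Lambda_f\le1$. From now on fix a $\gamma$-separated sample, and a partition of the support into $N=N(\varepsilon)$ cells that does not depend on the sample.

A mixed example from $P_{n,\sigma}$ has a latent variable $W=(I,J,\lambda)$ and can be written as
$$Z=u(W)+s_\lambda G,\qquad u(W)=\lambda x_I+(1-\lambda)x_J,\qquad \tilde y(W)=\lambda y_I+(1-\lambda)y_J,$$
where $s_\lambda^2=\sigma^2(\lambda^2+(1-\lambda)^2)\in[\sigma^2/2,\sigma^2]$. Cross-entropy is linear in the label. So the loss is minimized by $f^*(Z)=\mathbb E[\tilde y(W)\mid Z]$, and
$$\mathrm{opt}(f)=\mathbb E\,\mathrm{KL}\big(f^*(Z)\|f(Z)\big).\tag{9}$$

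Let $W'=(I',J',\lambda')$ be a conditionally independent copy of $W$ given $Z$. The joint law of $(W,Z,W')$ does not depend on the labels. Define
$$\mathcal T=\{t\le\lambda\le2t\},\qquad\mathcal A=\{\|u(W)-u(W')\|\le2\sigma\kappa\},\qquad r_{ij}=\frac{64\,\varepsilon\kappa}{\|x_i-x_j\|^2},$$
with $r_{ii}=\infty$. Recall that $\Pr(\mathcal T)\ge ct^\alpha$.

*Step 1: the posterior sample is close.* The vectors $\xi=Z-u(W)$ and $\xi'=Z-u(W')$ have the same law. Their difference lies in one of at most $n^4$ subspaces, each spanned by at most four training inputs. If $\mathcal A$ fails, then $\xi$ or $\xi'$ has a projection longer than $\sigma\kappa$ on one of these subspaces. Since $\Pr(\chi_4^2>\kappa^2)\le4e^{-\kappa^2/4}$ and $\sigma\le4t$,
$$\Pr(\mathcal A^c)\le8n^4e^{-\kappa^2/4}=8\sigma^{1+\alpha}/n\le Ct^{1+\alpha}/n.\tag{10}$$

*Step 2: close mixtures have close ingredients.* We claim that on $\mathcal T\cap\mathcal A$, if $r:=r_{IJ}\le1$, then
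$$J'=J,\qquad\|x_{I'}-x_I\|\le r,\qquad|\lambda'/\lambda-1|\le r.\tag{11}$$
Let $D=\|x_I-x_J\|\in(0,2]$. We have $2\sigma\kappa=trD^2/8\le\lambda rD^2/8$. Since $t\le\gamma^2/16$,
$$\|u(W')-x_J\|\le\lambda(D+D^2/8)\le5t<\gamma^2/2.$$
Suppose that $J'\ne J$. If $I'=J$, the left side is at least $\gamma/2$, because $\lambda'\le1/2$. If $I'=J'$, it is at least $\gamma$. Otherwise it is at least $\gamma^2/2$, by Lemma A.1. Each case is a contradiction, so $J'=J$.

With $\theta=\lambda'/\lambda$, the event $\mathcal A$ now gives
$$\|(x_I-x_J)-\theta(x_{I'}-x_J)\|\le rD^2/8\le rD/4.$$
In particular $I'\ne J$, and $x_I$ is within $rD^2/8$ of the line through $x_J$ and $x_{I'}$. Lemma A.1 gives $\|x_I-x_{I'}\|\le rD/4\le r$. Put $D'=\|x_{I'}-x_J\|$. Both $D'$ and $\theta D'$ are within $rD/4$ of $D$. Hence $|\theta-1|\le(rD/2)/(3D/4)\le r$, which proves (11).

*Step 3: the posterior averages many labels.* On $\mathcal T$ define
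$$w_k=\mathbf 1\{r_{IJ}\le1\}\Pr(I'=k,\ \mathcal A\mid W,Z),\qquad\nu=\sum_kw_k\big(y_k-\eta(x_k)\big).$$
By (11), $w_k\le\Pr(I'=k,\ \lambda'\le4t\mid Z)$. Since $(W',Z)$ has the law of $(W,Z)$, Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_kw_k^2\Big]\le\mathbb E\Big[\mathbf 1\{\lambda\le4t\}\sum_k\Pr(I=k\mid Z,J,\lambda)^2\Big].$$

Fix $J$ and $\lambda\le4t$, and let $\varphi_k$ be the density of $Z$ given $I=k$. If $x_k$ and $x_l$ share a cell, the means of $\varphi_k$ and $\varphi_l$ differ by at most $4t\varepsilon=\sigma$. Then $\int\varphi_k^2/\varphi_l\le e^2$ by (4). Write $k\in S$ when $x_k$ lies in the cell $S$, and let $n_S$ count such $k$. By the arithmetic–harmonic mean inequality, the conditional expectation of the last sum is
$$\frac1n\sum_k\int\frac{\varphi_k^2}{\sum_l\varphi_l}\le\frac1n\sum_{S:\,n_S>0}\frac1{n_S^2}\sum_{k,l\in S}\int\frac{\varphi_k^2}{\varphi_l}\le\frac{e^2N}n.$$
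As $\Pr(\lambda\le4t)\le C\Pr(\mathcal T)$, we obtain $\mathbb E[\sum_kw_k^2\mid\mathcal T]\le CN/n$.

The weights do not depend on the labels. Given the inputs, the vectors $y_k-\eta(x_k)$ are independent and centered, with second moments at most $1$. Therefore
$$\Xi_1:=\mathbb E\big[\|\nu\|^2\mid\mathcal T\big]\quad\text{satisfies}\quad\mathbb E_{\rm labels}\,\Xi_1\le CN/n.\tag{12}$$

*Step 4: votes at training points.* For an arbitrary model $f$, let
$$V=\mathrm{clip}\Big(\frac{f(Z)-(1-\lambda)y_J}\lambda\Big),\qquad Q=\big(\|V-\eta(x_I)\|_\infty-2\omega(r_{IJ})\big)_+ .$$
Given $\mathcal T$ and $I=i$, this $V$ has the law of $V(x_i+\sigma G)$. Put $\zeta=\Pr(\mathcal A^c\mid W,Z)$. We claim that on $\mathcal T$,
$$Q^2\le C\Big(\frac{\mathrm{KL}(f^*(Z)\|f(Z))}t+\|\nu\|^2+\frac\zeta t\Big).\tag{13}$$
If $r_{IJ}>1$, then $Q=0$. If $\zeta>t$, then (13) follows from $Q\le1$. So assume that $r=r_{IJ}\le1$ and $\zeta\le t$.

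The unclipped vote of $f^*$ is
$$v^*=\mathbb E[v'\mid W,Z],\qquad v'=y_J+\frac{\tilde y(W')-y_J}\lambda .$$
On $\mathcal A$, (11) gives $v'=y_{I'}+(\theta-1)(y_{I'}-y_J)$. There $v'-\eta(x_I)$ differs from $y_{I'}-\eta(x_{I'})$ by at most $\omega(r)+r\le2\omega(r)$ in sup norm. Off $\mathcal A$ we have $\|v'-\eta(x_I)\|_\infty\le2/t$. Hence
$$\|v^*-\eta(x_I)\|_\infty\le2\omega(r)+\|\nu\|+2\zeta/t,$$
and clipping $v^*$ does not increase the left side.

By (11), $f^*(Z)$ gives the class of $y_J$ probability at least $1-2\lambda-\zeta\ge1-3\lambda$. So (5) applies with $q=f^*(Z)$ and gives
$$\|V-\mathrm{clip}(v^*)\|_\infty^2\le14\,\mathrm{KL}(f^*(Z)\|f(Z))/t.$$
The triangle inequality and $\zeta/t\le1$ yield (13). Taking expectations and using (9) and (10),
$$\mathbb E[Q^2\mid\mathcal T]\le C\big(t^{-(1+\alpha)}\mathrm{opt}(f)+\Xi_1+1/n\big).\tag{14}$$

*Step 5: votes at attacked test points.* Let $x$ share a cell with $x_i$, and let $\|\delta\|\le\varepsilon$. Given $(J,\lambda)$, the query points for $x+\delta$ and for $x_i$ are Gaussian with covariance $s_\lambda^2I$. Their means differ by at most $2t\cdot2\varepsilon=\sigma$. By (4) and Cauchy–Schwarz,
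$$\Lambda_f(x)\le\omega(\varepsilon)+\frac2n\sum_j\omega(r_{ij})+e\sqrt{\mathbb E[Q^2\mid\mathcal T,I=i]}.$$
The first two terms sum to at most
$$b_n(x):=\frac3n\sum_j\omega\Big(\frac{256\,\varepsilon\kappa}{\|x-x_j\|^2}\Big).$$
Indeed, each argument of $\omega$ here is at least $\varepsilon$. It is at least $r_{ij}$ when $\|x-x_j\|\ge2\varepsilon$, and at least $1$ otherwise. Thus
$$\big(\Lambda_f(x)-b_n(x)\big)_+^2\le e^2\,\mathbb E[Q^2\mid\mathcal T,I=i].\tag{15}$$

Let $p_S=\Pr(X\in S)$. Call a cell *light* if $n_S<np_S/2$, and let $\Xi_2$ be the total mass of the light cells. By Chebyshev's inequality a cell is light with probability at most $4/(np_S)$, so $\mathbb E\,\Xi_2\le4N/n$. On each other cell of positive mass, average (15) over $i\in S$ and use $p_S/n_S\le2/n$. This gives
$$\mathbb E_X\big(\Lambda_f(X)-b_n(X)\big)_+^2\le\Xi_2+2e^2\,\mathbb E[Q^2\mid\mathcal T].$$

Finally, $b_n(x)$ is a mean of $n$ independent variables in $[0,3]$ with expectation $b(x)$. So $\Xi_3=\mathbb E_X(b_n(X)-b(X))^2$ has expectation at most $9/n$. By (12) and (14), the theorem holds with
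$$\Xi=C(\Xi_1+\Xi_2+\Xi_3+1/n),$$
which does not depend on $f$. ∎

#### A.3.2 Proof of Corollary 3.1

*(a)* Take $\gamma=(An^3)^{-1/k}$ and $\omega(r)=\min(1,Ar^\beta)$. Then $\kappa^2=O(\log n)$ and $(\varepsilon/\sigma)^{1+\alpha}\mathrm{opt}(\hat f)=O(1/n)$. Put $a=A(256\varepsilon\kappa)^\beta$, which is less than $1$ for large $n$. Since $k\ge2\beta$,
$$\frac{b(x)}3=\int_0^1\Pr\big(\|x-X'\|^{2\beta}<a/u\big)\,du\le a+\int_a^1\frac{Aa}u\,du=O(a\log n).$$
Hence $b(x)^2=O(\varepsilon^{2\beta}\log^3n)$. Also $N(\varepsilon)/n\le A\varepsilon^{2\beta}$. Apply Theorem 3.4 with the inequality $\Lambda^2\le2b^2+2(\Lambda-b)_+^2$.

*(b)* Take $\omega(r)=r$ for $r<\Delta$ and $\omega(r)=1$ otherwise. For small enough $c$ we have $256\varepsilon\kappa/\rho^2<\min(\Delta,g/24)$. Splitting according to whether $\|x-X'\|\le\rho$ gives $b(x)\le3(g/24+g/24)=g/4$.

The mean vote selects the Bayes class on the whole ball unless $\Lambda_{\hat f}(X)\ge g/2$. On that event $(\Lambda_{\hat f}(X)-b(X))_+^2\ge g^2/16$. Markov's inequality and Theorem 3.4 complete the proof. ∎
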